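# Strict Ratio Tests Accelerate Simple Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acceptance thresholds of a trust-region method are usually treated as constants that do not affect the order of its complexity. We show that on smooth convex functions they determine it. If the third and fifth derivatives are Lipschitz continuous, the basic method with a maximal radius and thresholds tending to one finds an $\varepsilon$-minimizer in $\mathcal O(\varepsilon^{-1/4})$ successful iterations. It keeps the quadratic Taylor model and the classical ratio, and uses no momentum. With fixed thresholds, the same method needs $\Omega(\varepsilon^{-1/3})$ iterations, however smooth the objective is. More precisely, for thresholds $1-2\delta$ and $1-\delta$ with $\delta\ge 1/N$, the worst-case error after $N$ iterations is of order $\delta/N^3$ up to logarithms, and no value of $\delta$ improves on $N^{-4}$. The additional smoothness is necessary: under a Hölder-continuous Hessian, or a Lipschitz third derivative alone, thresholds can gain at most logarithmic factors.

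## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x) \tag{P}$$
for a smooth convex function $f$ with minimal value $f_\star$. We say that $f$ has *smoothness order* $r=q+\nu$, where $q$ is an integer and $\nu\in(0,1]$, if $\nabla^q f$ is $\nu$-Hölder continuous. Thus $r=3$ means a Lipschitz Hessian, and $r=4$ a Lipschitz third derivative.

The basic trust-region method [2, 3] compares the ratio of actual to predicted decrease with two thresholds $\eta_1<\eta_2<1$. Sirotenko [1] recently proved that it has complexity $\mathcal O(\varepsilon^{-1/(r-1)})$ for $r\le3$. The thresholds enter only the constant of that bound, and the constant deteriorates as $\eta_2\to1$. We ask whether they can change the exponent.

They can, and a stricter test makes the method faster. Informally, a lenient test lets the iterates oscillate across a valley, and the resulting model error keeps the radius small. Newton steps damp small oscillations at any radius, so only an oscillation of some minimal size can sustain itself. A strict test removes such oscillations and thereby permits longer steps.

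**Related literature.** Under a Lipschitz Hessian, the bound $\mathcal O(\varepsilon^{-1/2})$ holds for cubic regularization [4], for a regularized trust-region method [5], and for the basic method [1]. The super-universal Newton method [6] attains $\mathcal O(\varepsilon^{-1/(r-1)})$ for $r\le4$. Its endpoint $\mathcal O(\varepsilon^{-1/3})$ is the best bound we know in the literature for a second-order method without momentum on general smooth convex functions. General radius updates are analyzed in [7].

Faster rates have been obtained with momentum. Accelerated trust-region methods reach $\tilde{\mathcal O}(\varepsilon^{-2/7})$ for $r=3$ [8]. For $r=4$, Nesterov's superfast method [9] needs $\mathcal O(\varepsilon^{-1/4})$ Hessians, and the exponent $1/5$ is attained in [10, 11]. Dorn [11] shows that $1/5$ remains optimal for second-order methods under higher smoothness.

| Method | Order $r$ | Hessian evaluations | Momentum |
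|---|---|---|---|
| Basic trust region [1] | $r\le3$ | $\mathcal O(\varepsilon^{-1/(r-1)})$ | no |
| Super-universal Newton [6] | $4$ | $\mathcal O(\varepsilon^{-1/3})$ | no |
| Accelerated trust region [8] | $3$ | $\tilde{\mathcal O}(\varepsilon^{-2/7})$ | yes |
| Superfast method [9] | $4$ | $\mathcal O(\varepsilon^{-1/4})$ | yes |
| Optimal methods [10, 11] | $r\ge4$ | $\tilde\Theta(\varepsilon^{-1/5})$ | yes |
| **Basic trust region, fixed thresholds** (this work) | every $r\ge4$ | $\Omega(\varepsilon^{-1/3})$ | no |
| **Basic trust region, strict thresholds** (this work) | $4$ and $6$ | $\mathcal O(\varepsilon^{-1/4})$ | no |

**Literature gap.** We are not aware of a published analysis in which the thresholds of the classical ratio test improve the convex rate. Nor do we know a published bound of order $\varepsilon^{-1/4}$ on these classes for a trust-region method, or for any second-order method without momentum.

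**Contributions.** First, if $f$ has smoothness orders $4$ and $r\in[4,6]$, the basic method with a strict test has complexity $\mathcal O(\varepsilon^{-2/(r+2)})$ (Theorem 5). The bound is dimension-free and allows inexact subproblem solves. For $r=6$, no problem constant needs to be known if one accepts a logarithmic factor.

Second, the gain is due to the thresholds. With fixed thresholds the error can be of order $(1-\eta_1)N^{-3}$ for every $r\ge4$, whatever the maximal radius (Theorem 8). For $r=6$, further tightening cannot improve on $N^{-4}$ (Theorem 10).

Third, no thresholds give a rate better than $N^{-(r-1)}$, up to logarithms (Theorem 11). Hence the exponents of [1] cannot be improved by tuning, and the method can beat $N^{-3}$ by a power of $N$ exactly when smoothness beyond order $4$ is available.

**Limitations.** The rate is slower than that of optimal methods with momentum. The upper bound uses a maximal radius, and its absolute constants are large. Theorems 8 and 10 concern thresholds that are constant during the run. We do not determine the best exponent for $4<r<6$ or for $r>6$.

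## 2 Algorithmic framework

Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\|u\|_H^2=\langle Hu,u\rangle$. The model and its optimal decrease are
$$m_k(s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\|s\|_{H_k}^2,\qquad p_k(\Delta)=m_k(0)-\min_{\|s\|\le\Delta}m_k(s).$$

**Algorithm 1 (basic trust-region method).** Choose $x_0$, radii $0<\Delta_0\le\bar\Delta\le\infty$, thresholds $0<\eta_1<\eta_2<1$, a factor $\gamma\ge2$ and a tolerance $\tau\in[0,1)$. For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Find $s_k$ with $\|s_k\|\le\Delta_k$ and $m_k(0)-m_k(s_k)\ge(1-\tau)p_k(\Delta_k)$.
3. Compute $\rho_k=\dfrac{f(x_k)-f(x_k+s_k)}{m_k(0)-m_k(s_k)}$.
4. Set
$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k,\ \Delta_k/2),&\rho_k<\eta_1,\\ (x_k+s_k,\ \Delta_k),&\eta_1\le\rho_k<\eta_2,\\ (x_k+s_k,\ \min\{\gamma\Delta_k,\bar\Delta\}),&\rho_k\ge\eta_2.\end{cases}$$

This is an instance of the inexact basic method of [1], with a maximal radius as in [3, Algorithm 4.1]. Iteration $k$ is *successful* if $\rho_k\ge\eta_1$. A new gradient and Hessian are needed only after successful iterations.

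**Variant I: strict test.** Given $\delta\in(0,1/6]$ and $\bar\Delta<\infty$, take
$$\eta_1=1-2\delta,\qquad\eta_2=1-\delta,\qquad\tau\le\delta,\qquad\Delta_0=\bar\Delta.$$

**Variant II: tightening test.** Given $A>0$, $r\in[4,6]$ and integers $T_j$, run stages $j=0,1,\dots$. Stage $j$ runs Variant I from the current point with
$$\bar\Delta_j=2^{-j}A,\qquad\delta_j=\tfrac16\,2^{-j(r-4)/2},\qquad\gamma=2/\delta_j.$$
The stage ends after $T_j$ successful iterations, or earlier if the radius falls below $\delta_j\bar\Delta_j/2$.

## 3 Assumptions and preliminaries

### 3.1 Standing assumptions

For $r=q+\nu$, let $L_r$ be the $\nu$-Hölder constant of $\nabla^qf$ in the operator norm. The Taylor polynomial of degree $q$ at $x$ then approximates $f(x+u)$ within $L_r\|u\|^r$.

**Assumption 1.** The function $f$ is convex, its set $X_\star$ of minimizers is nonempty, and
$$D=\sup\{\operatorname{dist}(x,X_\star):f(x)\le f(x_0)\}<\infty.$$

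**Assumption 2.** We have $L_4<\infty$ and $L_r<\infty$ for some $r\in[4,6]$.

Both assumptions are in force in Sections 3 and 4. We write $F_k=f(x_k)-f_\star$. We may assume that $g_k\ne0$ for all $k$, since otherwise a minimizer has been found.

### 3.2 Subproblems and model approximation

We drop the index $k$ in this subsection.

**Lemma 1 (Subproblem).** Let $s^\star$ minimize $m$ on the ball of radius $\Delta$. There is $\lambda\ge0$ such that
$$p(\Delta)=\tfrac12\|s^\star\|_H^2+\lambda\Delta^2,\qquad m(u)-m(s^\star)\ge\tfrac12\|u-s^\star\|_{H+\lambda I}^2\quad\text{for }\|u\|\le\Delta.$$
Moreover, $p(\Delta/2)\ge p(\Delta)/2$.

*Proof.* Since $H\succeq0$, a feasible $s^\star$ is optimal if and only if $(H+\lambda I)s^\star=-g$ and $\lambda(\Delta-\|s^\star\|)=0$ for some $\lambda\ge0$ [3, Theorem 4.1]. This gives the formula for $p$ and the identity
$$m(u)-m(s^\star)=\tfrac12\|u-s^\star\|_{H+\lambda I}^2+\tfrac\lambda2(\Delta^2-\|u\|^2).$$
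The last claim follows from the convexity of $m$ by testing with $s^\star/2$. ∎

Define the convex nonnegative function
$$B(u)=f(x+u)-f(x)-\langle g,u\rangle.$$
The model error is $f(x+u)-m(u)=B(u)-\frac12\|u\|_H^2$. By equivalence of norms, there is an absolute constant $\kappa\ge1$ such that every polynomial $P(t)=\sum_{j\le5}a_jt^j$ satisfies $\sum_j|a_j|\le\kappa\max_{[0,1]}|P|$.

**Lemma 2 (Model approximation).** Let $R>0$ and $\omega=L_rR^r$. For $\|u\|\le R$ and $t\in[0,1]$,
$$\tfrac12\|u\|_H^2\le\kappa\,(B(u)+\omega),\tag{1}$$
$$B(tu)-\tfrac12\|tu\|_H^2\le2\kappa t^3(B(u)+\omega).\tag{2}$$
For every $u$,
$$B(u)\le\|u\|_H^2+2L_4\|u\|^4.\tag{3}$$

*Proof.* Let $P$ be the Taylor polynomial of degree $q\le5$ of $t\mapsto B(tu)$ at zero. Then $a_0=a_1=0$, $a_2=\frac12\|u\|_H^2$ and $|B(tu)-P(t)|\le\omega t^r$. Convexity gives $0\le B(tu)\le B(u)$, so $\sum_j|a_j|\le\kappa(B(u)+\omega)$. This proves (1) and (2).

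The cubic terms cancel in $B(u)+B(-u)$, so this sum is at most $\|u\|_H^2+2L_4\|u\|^4$. Since $B(-u)\ge0$, we obtain (3). ∎

The use of convexity to eliminate the third derivative, as in (3), is due to Nesterov; see [9].

### 3.3 The ball gap

Our measure of progress is the decrease available within distance $R$:
$$\Psi_R(x)=f(x)-\min_{\|w\|\le R}f(x+w).$$
The subtracted term is the ball envelope of [12]. It appears only in the analysis.

**Lemma 3 (Ball gap).** The quantity $\Psi_R(x)$ is nondecreasing in $R$. If $f(x)\le f(x_0)$, then
$$\Psi_R(x)\le f(x)-f_\star\le\max\{1,D/R\}\,\Psi_R(x).\tag{4}$$
For all $x$ and $s$,
$$\Psi_R(x+s)\le\Big(1+\frac{\|s\|}R\Big)\Psi_R(x)-\big(f(x)-f(x+s)\big).\tag{5}$$

*Proof.* Monotonicity is clear. By convexity, $\Psi_R(x)/R$ is nonincreasing in $R$. Together with $\Psi_D(x)=f(x)-f_\star$, this gives (4).

The ball of radius $R$ around $x+s$ lies in the ball of radius $R+\|s\|$ around $x$. On it, therefore,
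$$f\ge f(x)-\Psi_{R+\|s\|}(x)\ge f(x)-(1+\|s\|/R)\Psi_R(x).$$
This gives (5). ∎

## 4 An acceleration mechanism for the convex regime

For a run of Variant I, set
$$c_0=\frac1{512\kappa},\qquad R=\frac{\bar\Delta}{c_0},\qquad\omega=L_rR^r,\qquad\Theta=\delta L_4R^4+\frac{2\omega}\delta.$$
Abbreviate $\Psi_k=\Psi_R(x_k)$, $p_k=p_k(\Delta_k)$ and $t_k=\Delta_k/R\le c_0$.

### 4.1 A model excess property

Moving a fraction $t_k$ of the way to the best point within distance $R$ decreases $f$ by at least $t_k\Psi_k$. We measure how much more the model predicts by the *excess*
$$Y_k=p_k-t_k(\Psi_k-\omega).$$
Part (i) of the next lemma is a local counterpart of the function-gap estimate in [1]. Part (ii) is the key step: the radius can be prevented from growing only when the excess is large.

**Lemma 4 (Model excess).** Suppose that $\Psi_k\ge\Theta$.

(i) We have $p_k\ge t_k\Psi_k/2$ and $0\le Y_k\le p_k$.

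(ii) If $\rho_k<\eta_2$, then $Y_k\ge c_0\delta\Psi_k/2$ and $\Delta_k>\delta\bar\Delta$.

*Proof.* Drop the index $k$. Let $w$ attain the minimum in the definition of $\Psi$, and put $v=tw$. Then $\|v\|\le\Delta$ and $-\langle g,w\rangle=\Psi+B(w)$. By (1) and $2\kappa t\le1$,
$$\|v\|_H^2\le t(B(w)+\omega).\tag{6}$$
Consequently,
$$m(0)-m(v)=t(\Psi+B(w))-\tfrac12\|v\|_H^2\ge t(\Psi-\omega)+\tfrac t2(B(w)+\omega).$$
Adding the bound on $m(v)-m(s^\star)$ from Lemma 1 yields
$$Y\ge\tfrac t2(B(w)+\omega)+\tfrac12\|v-s^\star\|_{H+\lambda I}^2\ge0.\tag{7}$$
The hypothesis gives $\omega\le\delta\Psi/2\le\Psi/2$, and (i) follows.

For (ii), we first show that the computed step $s$ is close to $v$. Put $z=s-v$ and $Z=Y+\delta p$. From (6) and (7) we get $\|s^\star\|_H^2\le8Y$. Lemma 1 and $\tau\le\delta$ give $\|s-s^\star\|_{H+\lambda I}^2\le2\delta p$. Together with (7), this gives
$$\|z\|_{H+\lambda I}^2\le4Z.\tag{8}$$
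By the formula for $p$ in Lemma 1 and $\|z\|\le2\Delta$,
$$\frac{p\|z\|^2}{\Delta^2}\le2\|s^\star\|_H^2+\lambda\|z\|^2\le20Z.\tag{9}$$

Next, we prolong the step to
$$u=\frac s{2t}=\frac12\,w+\frac12\cdot\frac zt,\qquad\|u\|\le R.$$
Convexity of $B$, followed by (3) and (7)–(9), gives
$$B(u)+\omega\le B(w)+\omega+\frac{\|z\|_H^2}{2t^2}+\frac{L_4\|z\|^4}{t^4}\le\frac{3Z}{t^2}+\frac{400L_4R^4Z^2}{p^2}.$$
The hypothesis and (i) imply $L_4R^4\le\Psi/\delta\le2p/(\delta t)$. Put $y=tZ/(\delta p)$. Applying (2) with $2t$ in place of $t$, we find
$$f(x+s)-m(s)\le16\kappa t^3(B(u)+\omega)\le\delta p\,(48\kappa y+12800\kappa y^2).$$
Since $m(0)-m(s)\ge p/2$,
$$1-\rho\le\delta\,(96\kappa y+25600\kappa y^2).$$
The bracket is less than one if $y\le2c_0=1/(256\kappa)$. Hence $\rho<\eta_2$ forces $y>2c_0$, and
$$Y=Z-\delta p>(2c_0-t)\frac{\delta p}t\ge c_0\frac{\delta p}t.$$
By (i), this gives $Y\ge c_0\delta\Psi/2$. Since $Y\le p$, it also gives $t>c_0\delta$, which means $\Delta>\delta\bar\Delta$. ∎

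*Remark.* The gain over the usual analysis is that $L_4$ multiplies $\|s-v\|^4$ instead of $\|s\|^4$. In the accelerated method of [11, Lemma 4.2], the quartic error is similarly charged to the deviation from an explicitly extrapolated point. Here $v$ is unknown to the algorithm.

### 4.2 Main theorem

**Theorem 5 (Acceleration by a strict test).** Let Assumptions 1 and 2 hold. There are absolute constants $c,C>0$ and an absolute integer $C_\star$ with the following properties.

(i) Let $A\ge D$, $n\ge6$, $1/n\le\delta\le1/6$ and $\bar\Delta=A/n$. Then Variant I satisfies, for all $k$,
$$F_k\le C\Big(\frac{\delta L_4A^4}{n^3}+\frac{L_rA^r}{\delta n^{r-1}}\Big)+\frac{F_0}\delta\exp\Big(-\frac{ck}{n\log(1/\delta)}\Big).$$

(ii) Let $A\ge D$, $T_j=C_\star2^j$ and $\Gamma=F_0+L_4A^4+L_rA^r$. For $0<\varepsilon\le\Gamma$, Variant II reaches $f-f_\star\le\varepsilon$ within
$$C\,(\Gamma/\varepsilon)^{2/(r+2)}$$
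successful iterations. The same bound, multiplied by $C\log(2\Gamma/\varepsilon)$, holds for the total number of iterations.

(iii) For any $A>0$ and $T_j=(j+1)2^j$, Variant II needs $\mathcal O(\varepsilon^{-2/(r+2)}\log(1/\varepsilon))$ successful iterations.

For $r=6$, the first term in (i) is at most $C\delta(L_4A^4+L_6A^6)/n^3$, and the exponent in (ii) and (iii) is $1/4$.

The proof uses two lemmas on the potential
$$W_k=\Psi_k+10\delta F_k.$$
Call a successful iteration $k$ *productive* if $\Delta_k=\bar\Delta$, or $\rho_k<\eta_2$, or iteration $k-1$ was unsuccessful.

**Lemma 6 (Decrease of the potential).** If $\Psi_k\ge\Theta$, then $W_{k+1}\le W_k$. If in addition $k$ is productive, then $W_{k+1}\le W_k-c_0\delta\Psi_k/4$.

*Proof.* An unsuccessful iteration leaves $W$ unchanged. For a successful one, the actual decrease $a=F_k-F_{k+1}$ satisfies
$$a\ge(1-2\delta)(1-\delta)p_k\ge(1-3\delta)p_k\ge p_k/2.$$
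By Lemma 4(i), $t_k\omega\le\delta t_k\Psi_k/2\le\delta p_k$. Thus (5) gives
$$\Psi_{k+1}-\Psi_k\le t_k\Psi_k-a=-Y_k+t_k\omega+(p_k-a)\le-Y_k+4\delta p_k.$$
Since $10\delta a\ge5\delta p_k$,
$$W_{k+1}\le W_k-Y_k-\delta p_k.$$
It remains to consider the three kinds of productive iteration.

*Case 1:* $\Delta_k=\bar\Delta$. Then $\delta p_k\ge c_0\delta\Psi_k/2$ by Lemma 4(i).

*Case 2:* $\rho_k<\eta_2$. Then $Y_k\ge c_0\delta\Psi_k/2$ by Lemma 4(ii).

*Case 3:* iteration $k-1$ was unsuccessful. Then $x_k=x_{k-1}$ and $\Delta_k=\Delta_{k-1}/2$. The last claim of Lemma 1 and Lemma 4(ii) give $Y_k\ge Y_{k-1}/2\ge c_0\delta\Psi_k/4$. ∎

**Lemma 7 (Rate on productive steps).** Let $n\ge\max\{D/\bar\Delta,1/\delta\}$. Let $K\le\infty$ be the first index with $\Psi_K<\Theta$, and let $P_k$ be the number of productive iterations before iteration $k$. Then
$$\Delta_k\ge\frac{\delta\bar\Delta}2\quad\text{and}\quad W_k\le W_0\exp\Big(-\frac{c_0P_k}{44n}\Big)\qquad\text{for }k\le K,\tag{10}$$
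$$W_k\le22\,\delta n\Theta\qquad\text{for }k\ge K.\tag{11}$$

*Proof.* By (4), $F_k\le n\Psi_k$, so $W_k\le11\delta n\Psi_k$. By Lemma 6, each productive iteration before $K$ therefore multiplies $W$ by at most $1-c_0/(44n)$, and no other iteration before $K$ increases it. By Lemma 4(ii), before $K$ the radius is halved only when it exceeds $\delta\bar\Delta$. This proves (10).

Inequality (11) holds at $k=K$, and we proceed by induction. If $\Psi_k\ge\Theta$, then $W_{k+1}\le W_k$. If $\Psi_k<\Theta$, then $\Psi_{k+1}\le2\Theta$ by (5), so $W_{k+1}\le22\delta n\Theta$. ∎

*Proof of Theorem 5.* We use $F_k\le W_k/(10\delta)$ and $W_0\le3F_0$.

(i) For $k\ge K$, inequality (11) gives $F_k\le3n\Theta$. This is bounded by the first term of the claim.

Now let $k<K$ and $J=\lceil\log_2(2/\delta)\rceil$. A success that follows a rejection is productive. Hence any run of consecutive nonproductive iterations consists of successes followed by rejections. Each of these successes starts below $\bar\Delta$ and either at least doubles the radius or raises it to $\bar\Delta$. By (10), the run contains at most $J$ successes and at most $J$ rejections. Thus $P_k\ge\lfloor k/(2J+1)\rfloor$, and (10) bounds $F_k$ by the second term.

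(ii) Apply Lemma 7 to stage $j$ with $n_j=6\cdot2^j$, and write $\Theta_j$ for its value of $\Theta$. Let $V_j$ be the potential of this stage at its last point, and set $V_{-1}=3F_0$. Neither $R$ nor $\delta$ increases between stages, so stage $j$ starts with potential at most $V_{j-1}$.

If the stage reaches its index $K$, then (11) applies. By (10), this includes the case where it ends because of a small radius.

Otherwise the stage has $T_j$ successes, all before $K$. Since $\gamma=2/\delta_j$, a nonproductive success restores the radius to $\bar\Delta_j$, and the next success is then productive. So at least $\lfloor T_j/2\rfloor$ iterations are productive. For $C_\star$ large enough, in both cases
$$V_j\le\max\{V_{j-1}/32,\ 22\,\delta_jn_j\Theta_j\}.\tag{12}$$

The parameters of the stage give $\delta_jn_j\Theta_j\le C\Gamma\,2^{-j(r-1)}$. Since $2^{r-1}\le32$, induction yields $V_j\le C\Gamma\,2^{-j(r-1)}$. At the end of stage $j$, therefore,
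$$f-f_\star\le\frac{V_j}{10\delta_j}\le C\Gamma\,2^{-j(r+2)/2}.$$
Stages $0,\dots,j$ contain at most $2C_\star2^j$ successes. Their stopping rule allows only $\mathcal O(j+1)$ consecutive rejections. This proves (ii).

(iii) Take $n_j=6\cdot2^j\max\{1,D/A\}$. Since $T_j/n_j\to\infty$, inequality (12) holds for all large $j$. The error after stage $j$ is again $\mathcal O(2^{-j(r+2)/2})$, now after $\mathcal O(j2^j)$ successes. ∎

*Remark.* Every Taylor expansion in the proof is centered at an iterate and has an increment of length at most $2R$. The Hölder constants are therefore needed only on a neighborhood of the initial sublevel set. In particular, Variant II with $r=6$, $A=1$ and $T_j=(j+1)2^j$ uses no problem data and has complexity $\tilde{\mathcal O}(\varepsilon^{-1/4})$ on every coercive convex $C^6$ function.

## 5 Lower complexity bounds

In this section the subproblems are solved exactly, and $\gamma$ and $\bar\Delta\ge\Delta_0$ are arbitrary. We write
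$$\Lambda_r=L_4D^4+L_rD^r.$$
The algorithm commutes with a simultaneous dilation of the variable and the radii. Such a dilation preserves $F_k$, $L_rD^r$ and $\Delta_0/D$, so we may normalize $\Delta_0$ freely.

Fix a convex $C^\infty$ function $\chi:\mathbb R\to\mathbb R$ with $\chi(t)=|t|$ for $|t|\ge1$. It satisfies $|t|\le\chi(t)\le|t|+1$ and $|\chi'|\le1$.

### 5.1 Fixed thresholds

**Theorem 8 (Fixed thresholds saturate).** Let $r\ge4$ and $\zeta>0$, and suppose that $\eta_1\ge\zeta$ and $\eta_2-\eta_1\ge\zeta(1-\eta_1)$. For all integers $N\ge1$ and $i\ge0$, there are a coercive convex $C^\infty$ function and a starting point such that
$$c\,2^i/N\le\Delta_0/D\le C\,2^i/N,\tag{13}$$
the first $i$ iterations are unsuccessful, the next $N$ are successful, and
$$F_{i+N}\ge c\,(1-\eta_1)\,\Lambda_r/N^3.$$
The dimension is an absolute constant, and $c,C>0$ depend only on $r$ and $\zeta$.

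The index $i$ lets us prescribe $\Delta_0/D$, up to a constant factor, anywhere above $1/N$. The slow convergence is therefore not caused by a small initial or maximal radius.

The construction needs an oscillation that sustains itself on a quartic polynomial, because the higher derivatives of a quartic vanish at every scale. We use cyclic symmetry and Fourier modes, as was done for heavy-ball cycles in [13].

**Lemma 9 (A cycle on a convex quartic).** There are an integer $m$, a convex quartic polynomial $\Phi$ on $\mathbb R^m$ with $\Phi(y)\ge c\|y\|^4-C$, and a periodic sequence $(y_k)$ with the following properties, where $e_k=y_{k+1}-y_k$.

(i) We have $\|e_k\|=1$ and $(\nabla^2\Phi(y_k)+I)e_k=-\nabla\Phi(y_k)$.

(ii) The numbers $\Phi(y_k)$ and $p_*=1+\frac12\langle\nabla^2\Phi(y_k)e_k,e_k\rangle$ do not depend on $k$.

(iii) For every $\lambda\ge1$ close to $1$, there is a point $y(\lambda)=y_0+\mathcal O(\lambda-1)$ such that $\|y_1-y(\lambda)\|\le1$ and
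$$(\nabla^2\Phi(y(\lambda))+\lambda I)(y_1-y(\lambda))=-\nabla\Phi(y(\lambda)).$$

*Proof.* Let $m$ be a large multiple of $8$, let $\theta=2\pi/m$, and put
$$a_k=\cos((k+1)\theta+\pi/4)-\cos(\pi/4).$$

*Step 1: a scalar recursion.* Set $u_{m-1}=0$. For $k=m-2,\dots,0$, let $u_k$ be the largest real root of
$$2u^3-3u_{k+1}u^2=a_k.$$
Write $k=m-1-j$. For $1\le j\le m/4$ we have $a_k\ge0$, hence $u_k\ge\frac32u_{k+1}$ and $2u_k^3\ge a_k$. At $j=1$ this gives $u_k>0$. At $j=m/8$ we have $a_k>1/4$, so $u_k\ge1/2$. At $j=m/4$, therefore, $u_k\ge\frac12(3/2)^{m/8}\ge2$.

If $u_{k+1}\ge2$, the left side at $u=\frac43u_{k+1}$ equals $-\frac{16}{27}u_{k+1}^3<-2\le a_k$. It follows that $u_k\ge\frac43u_{k+1}$ and $u_k>0$ for all $k\le m-2$. Each chosen root is simple, since the derivative there is $6u_k(u_k-u_{k+1})>0$.

Let $\hat u=\sum_ku_ke^{-\mathrm ik\theta}$. Then
$$\Big|\hat u-\sum_ku_k\Big|\le\theta u_0\sum_{k\ge0}k(3/4)^k\le12\,\theta\sum_ku_k.$$
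Fix $m$ so large that $|\arg\hat u|<\pi/8$ and $\theta<\pi/4$.

*Step 2: a perturbation.* With indices modulo $m$ and $u_{m-1}=0$, consider the equations
$$u_k^3+(3u_k^2+\iota)(u_{k+1}-u_k)=-a_k+\iota',\qquad k=0,\dots,m-1.\tag{14}$$
Step 1 solves them for $\iota=\iota'=0$, because $a_{m-1}=0$. Since the roots are simple, the equations $k=m-2,\dots,0$ define smooth functions $u_k(\iota,\iota')$ near the origin. The remaining equation is $\iota'=\iota\,u_0(\iota,\iota')$, and the implicit function theorem solves it for $\iota'$. Fix $\iota>0$ so small that still $u_0>\dots>u_{m-1}=0$ and $|\arg\hat u|<\pi/8$.

*Step 3: the polynomial.* Let $Q$ be the cyclic shift, $(Qz)_k=z_{k+1}$. Let $P$ be the orthogonal projection onto the span of $(\cos k\theta)_k$ and $(\sin k\theta)_k$. Then $PQ=QP$ and $(Pu)_k=\frac2m\operatorname{Re}(\hat ue^{\mathrm ik\theta})$.

The argument of $e^{\mathrm i\pi/4}/\hat u$ lies strictly between $0$ and $\arg(1-e^{-\mathrm i\theta})=\pi/2-\theta/2$. Hence there are $\alpha,\beta>0$ with
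$$\alpha(1-e^{-\mathrm i\theta})+\beta=\frac{m\,e^{\mathrm i\pi/4}}{2\hat u}.$$
Multiplying by $\frac2m\hat ue^{\mathrm i(k+1)\theta}$ and taking real parts gives
$$\big(\alpha P(Qu-u)+\beta PQu\big)_k=a_k+\cos(\pi/4).\tag{15}$$
Define
$$\Phi_0(z)=\tfrac14\sum_kz_k^4+\tfrac\beta2\langle Pz,z\rangle-\big(\cos(\pi/4)+\iota'\big)\sum_kz_k,\qquad G=\iota I+\alpha P\succ0.$$
Adding (14) and (15), we obtain
$$\nabla\Phi_0(u)+(\nabla^2\Phi_0(u)+G)(Qu-u)=0.$$
Moreover, $\Phi_0\circ Q=\Phi_0$ and $GQ=QG$. With $\ell=\|G^{1/2}(Qu-u)\|>0$, properties (i) and (ii) therefore hold for
$$\Phi(y)=\ell^{-2}\Phi_0(\ell G^{-1/2}y),\qquad y_k=\ell^{-1}G^{1/2}Q^ku.$$

*Step 4: entering the cycle.* Consider the map
$$(y,\lambda)\mapsto\nabla\Phi(y)+(\nabla^2\Phi(y)+\lambda I)(y_1-y).$$
It vanishes at $(y_0,1)$. Its Jacobian in $y$ at that point is $-(S+I)$, where
$$S=G^{-1/2}\operatorname{diag}\big(6u_k(u_k-u_{k+1})\big)G^{-1/2}\succeq0.$$
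The implicit function theorem gives a smooth curve of zeros $y(\lambda)$ with $y'(1)=(S+I)^{-1}e_0$. The derivative of $\|y_1-y(\lambda)\|^2$ at $\lambda=1$ is $-2\langle e_0,(S+I)^{-1}e_0\rangle<0$. This proves (iii). ∎

*Proof of Theorem 8.* We add to $\Phi$ a long linear slope and two variables that cause the initial rejections. Put
$$\eta=\frac{\eta_1+\eta_2}2,\qquad b=\Big(\frac{p_*\eta}{1-\eta}\Big)^{1/2},\qquad\Delta=\sqrt{b^2+1},$$
and normalize $\Delta_0=2^i\Delta$. Note that
$$\zeta\le b^2\le\frac{2p_*}{1-\eta_1}.\tag{16}$$
We will choose first a small constant $\sigma>0$ and then a large constant $M$, both depending only on $\zeta$. Let $\lambda=1+\sigma/b^2\le2$, and define $h>0$ by
$$b^2/\lambda^2+\|y_1-y(\lambda)\|^2+2h^2=\Delta^2.\tag{17}$$
Since $b^2(1-\lambda^{-2})\in[\sigma/2,2\sigma]$, Lemma 9(iii) gives $\sigma/4\le h^2\le C\sigma$. On $\mathbb R\times\mathbb R^m\times\mathbb R^2$, define
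$$f(\xi,y,w)=b^2N\chi\Big(\frac\xi{bN}-3\Big)+\Phi(y)+U(w),$$
$$U(w)=\lambda\sum_{l=1}^2\Big(\frac{w_l^4}{4h^2}-hw_l\Big)+\tfrac12(w_2-h)^2+M(w_1-w_2)^4,$$
and start at $x_0=(0,y(\lambda),0)$. The function $f$ is convex and has slope $-b$ in $\xi$ for $\xi\le2bN$. The function $U$ is minimized at $(h,h)$.

For $\mu>0$, the step $s(\mu)=-(H_0+\mu I)^{-1}g_0$ is the unique solution of the subproblem of radius $\|s(\mu)\|$. Its $\xi$-component is $b/\mu$, and its $w$-component is
$$\Big(\frac{\lambda h}\mu,\ \frac{(\lambda+1)h}{\mu+1}\Big).$$

*The first accepted step.* By (17), $\|s(\lambda)\|=\Delta$, and this step leads to $(b/\lambda,y_1,(h,h))$. Its actual decrease is $b^2+\mathcal O(\sigma)$, and its predicted decrease is $b^2+p_*+\mathcal O(\sigma)$. Neither depends on $M$. Hence $1-\rho=(1-\eta)(1+\mathcal O(\sigma))$. Since $\eta_2-\eta_1\ge\zeta(1-\eta)$, we can fix $\sigma$ so that $\eta_1<\rho<\eta_2$.

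*The initial rejections.* The norm $\|s(\mu)\|$ decreases from $\infty$ to $0$, while $\mu\|s(\mu)\|$ is nondecreasing. A radius of at least $2\Delta$ therefore corresponds to some $\mu\le\lambda/2\le1$. For such a step $s$,
$$w_1-w_2=\frac{h(\lambda-\mu)}{\mu(\mu+1)}\ge\frac h{4\mu}.$$
Its predicted decrease satisfies $p\le\|g_0\|^2/\mu$, so $(1-\eta_1)p\le C/\mu$ by (16). Since $H_0$ vanishes in the $\xi$-direction, we also have $\|s\|_{H_0}^2\le C/\mu$. These constants do not depend on $M$.

All summands of $f$ are convex, and the last summand of $U$ has zero value and gradient at $x_0$. Thus $B(s)\ge M(w_1-w_2)^4$, and
$$f(x_0+s)-m_0(s)\ge\frac{Mh^4/256-C}\mu>(1-\eta_1)p$$
once $M$ is large enough. The first $i$ trials are therefore rejected.

*The remaining steps.* At a point $(\xi,y_k,(h,h))$ with $\xi\le bN$, the step $(b,e_k,0)$ has norm $\Delta$ and solves the subproblem with multiplier $1$. By Lemma 9(ii), its ratio is $b^2/(b^2+p_*)=\eta$. The step is accepted and the radius is kept. After $N$ successes we have $\xi\le bN$. Comparison with $\xi=2bN$ gives $F_{i+N}\ge b^2N$.

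*The constants.* On the initial sublevel set,
$$b\,|\xi-3bN|+c\|(y,w)\|^4\le Cb^2N,$$
and every minimizer has $\xi\ge2bN$. Hence $2bN\le D\le CbN$, which gives (13). We have $L_4\le C$. For $r>4$ the quartic terms do not contribute to $L_r$, so $L_r\le Cb^2N(bN)^{-r}$. Thus $\Lambda_r\le Cb^4N^4$, and (16) yields
$$F_{i+N}\ge\frac{c\,\Lambda_r}{b^2N^3}\ge\frac{c\,(1-\eta_1)\Lambda_r}{N^3}.\qquad∎$$

### 5.2 The limit of tightening

For $r=6$ and $\delta\ge1/N$, Theorems 5(i) and 8 match up to logarithms. Smaller values of $\delta$ do not help.

**Theorem 10 (The exponent four is sharp).** Let $\eta_1=1-2\delta$ and $\eta_2=1-\delta$ with any $\delta\in(0,1/6]$. For all $N\ge1$ and $i\ge0$, there are a coercive convex $C^\infty$ function and a starting point such that (13) holds, the first $i$ iterations are unsuccessful, the next $N$ are successful, and
$$F_{i+N}\ge c\,\Lambda_6/N^4.$$
All constants are absolute.

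*Proof.* If $\delta\ge1/(12N)$, apply Theorem 8 with $\zeta=1/2$. Otherwise normalize $\Delta_0=2^i$, start at $0$, and use the convex function of one variable
$$f(\xi)=N\chi\Big(\frac\xi N-3\Big)+3\delta\Big(\frac{\xi^2}2+\frac{\cos2\pi\xi-1}{4\pi^2}\Big).$$
At integers $0\le k\le2N$ we have $f'(k)=-1+3\delta k<0$ and $f''(k)=0$.

A trial from $0$ with integer radius $\Delta\ge2$ has $\rho\le1-\frac32\delta\Delta<\eta_1$ and is rejected. A trial from $k<N$ with radius $1$ has
$$1-\rho=\frac{3\delta/2}{1-3\delta k}\in\big[\tfrac32\delta,\,2\delta\big],$$
so it is accepted and the radius is kept. Consequently,
$$F_{i+N}\ge f(N)-f(2N)=N-\tfrac92\delta N^2\ge\tfrac58N.$$
The initial sublevel set lies in $[0,6N]$, and all minimizers exceed $2N$. Thus $2N\le D\le6N$. Finally, $L_4,L_6\le C/N$, so $\Lambda_6\le CN^5$. ∎

### 5.3 Arbitrary thresholds under lower smoothness

Slow Newton sequences with $\rho_k=1$ are known for nonconvex functions [14, 15]. We construct a convex one. It combines the dyadic factorization of the triangular matrix, familiar from [16], with a smoothed maximum in the spirit of [17].

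**Theorem 11 (Thresholds cannot replace smoothness).** For every $r>2$ and $N\ge3$, there are a coercive convex $C^\infty$ function and a starting point with the following property. If $\Delta_0\ge C\sqrt{\log N}\,D/N$, then for all thresholds, even ones that vary with $k$, the first $N$ steps are full Newton steps with $\rho_k=1$, and
$$F_N\ge\frac{L_rD^r}{C\,N^{r-1}(\log N)^C}.$$
Here $C$ depends only on $r$.

*Proof.* We prescribe the trajectory and then interpolate it.

*Step 1: the trajectory.* Let $K=2^m$ be the smallest power of two with $K\ge2N+2$, and let $M=m+1$. Take orthonormal vectors $e_J$ indexed by the dyadic intervals $J\subseteq\{0,\dots,K-1\}$. Partition $\{k,\dots,K-1\}$ into a family $\mathcal P_k$ of at most $M$ dyadic intervals. Define
$$s_k=\sum_{J\ni k}e_J,\qquad g_k=-2\sum_{J\in\mathcal P_k}e_J,\qquad x_k=\sum_{j<k}s_j,\qquad H_k=\tfrac12g_kg_k^\top+I-\frac{s_ks_k^\top}M.$$
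Then $\|s_k\|^2=M$ and $\|g_k\|^2\le4M$. The product $\langle g_k,s_j\rangle$ equals $-2$ for $j\ge k$ and $0$ for $j<k$. It follows that $H_ks_k=-g_k$ and $0\prec H_k\preceq3MI$.

*Step 2: local pieces.* Let $\sigma=1/(12M^2)$. For $k\le K-2$, put
$$\phi_k(x)=-k+\langle g_k,x-x_k\rangle+\sqrt{\sigma^2+\sigma\|x-x_k\|_{H_k}^2}-\sigma.$$
This convex function has value $-k$, gradient $g_k$ and Hessian $H_k$ at $x_k$. Its affine part $-k+\langle g_k,x-x_k\rangle$ equals $-j-|j-k|$ at $x_j$. Since $\|x_j-x_k\|_{H_k}^2\le3M^2|j-k|^2$, we obtain
$$\phi_k(x_j)\le-j-\tfrac12\qquad(j\ne k).\tag{18}$$
The additional piece $\phi_{K-1}(x)=\sqrt{1+\|x\|^2}-4KM$ also satisfies (18).

*Step 3: a smooth maximum.* With $\iota=1/(4M)$, let
$$a\oplus b=\tfrac12\big(a+b+\iota\,\chi((a-b)/\iota)\big).$$
This function is jointly convex and nondecreasing in each argument. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\iota/2$, and equals the maximum when $|a-b|\ge\iota$.

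Define $f$ by combining $\phi_0,\dots,\phi_{K-1}$ with $\oplus$ along a complete binary tree of depth $m$. Then $f$ is smooth and convex. Let $j\le K-2$. By (18), every subtree not containing $\phi_j$ has value at most $-j-3/8$ at $x_j$. Hence $f=\phi_j$ near $x_j$.

The Newton step at $x_j$ is therefore $s_j$. For $j<N$, its actual and predicted decreases both equal $1$. The algorithm follows these steps whenever $\Delta_0\ge\sqrt M$, and
$$F_N\ge f(x_N)-f(x_{2N})=N.$$

*Step 4: the constants.* From $f\ge\phi_{K-1}$ and $f(x_0)=0$ we get $D\le8KM$. Taking $\mathcal P_0$ to be a single interval, we have $\|g_0\|=2$, so $D\ge F_0/2\ge N$. The assumption on $\Delta_0$ thus implies $\Delta_0\ge\sqrt M$.

Now restrict all functions to a line parametrized with unit speed. For $l\ge1$, the $l$-th derivative of $t\mapsto\sqrt{a^2+t^2}$ is bounded uniformly in $t$ and $a\ge1$. Hence the $l$-th derivative of each $\phi_k$ is bounded by a polynomial in $M$ that depends only on $l$.

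By the chain rule, $(\phi\oplus\psi)^{(l)}$ is a convex combination of $\phi^{(l)}$ and $\psi^{(l)}$, plus terms bounded by a fixed polynomial in $1/\iota$ and the derivatives of orders $1,\dots,l-1$. These additional terms accumulate additively over the $m$ levels of the tree. By induction on $l$, the $l$-th derivative at every node is bounded by a polynomial in $M$.

By polarization, the same holds for $\sup\|\nabla^lf\|$. Therefore
$$L_r\le2\sup\|\nabla^qf\|+\sup\|\nabla^{q+1}f\|\le CM^C.$$
It follows that $L_rD^r\le CN^r(\log N)^C$. Together with $F_N\ge N$, this proves the claim. ∎

## 6 Conclusion and outlook

On convex problems, the thresholds of the classical ratio test affect the order of convergence. Fixed thresholds limit the basic method to the rate $N^{-3}$ under any amount of smoothness. Thresholds at distance of order $1/N$ from one, together with a maximal radius, give $N^{-4}$ when the third and fifth derivatives are Lipschitz continuous. The reason is that each failure to enlarge the radius is paid for by a decrease of the ball gap, and a strict test keeps model errors from replenishing that gap.

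Three questions remain open. The best exponent for $4<r<6$ and for $r>6$ is unknown. We do not know whether the maximal radius can be removed without losing the rate. Finally, the schedule of Variant II depends on $r$, and it would be useful to choose the strictness adaptively, so that one method attains both the rates of [1] and those proved here.
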